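# The Common-Weights Dependent Dirichlet Process Is Adaptively Near-Minimax for Smooth Conditional Densities Carried by Lipschitz Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the posterior contraction rate of a Dependent Dirichlet Process (DDP) mixture for the regression of a response in $\mathbb R^k$ on a univariate covariate. The prior has common stick-breaking weights, Ornstein–Uhlenbeck atoms and a normal kernel with an inverse gamma variance. The true conditional density need not be a mixture. We assume that it has exponential tails, that its logarithm is locally Hölder of order $s>1$ in the response, and that its mass travels along Lipschitz curves as the covariate varies. For a design density bounded above and below, the posterior contracts in integrated total variation at the rate $n^{-s/(3s+k+1)}$, up to a logarithmic factor, although the prior involves neither $s$ nor $n$. We show that no estimator attains a better exponent. The upper bound carries over to the unsmoothed conditional geometric quantiles, in a truncated integrated loss. When the kernel is itself a Dirichlet mixture of normals, we obtain the same rate for tempered posteriors.

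## 1. Introduction

Quantile regression, introduced by Koenker and Bassett (1978), describes how each part of the distribution of a response moves with a covariate. For a response in $\mathbb R^k$ with conditional density $f(\cdot|x)$, one may use the geometric quantiles of Chaudhuri (1996),
$$Q_{Y|x}(u)=\arg\min_{\theta\in\mathbb R^k}\int\{|y-\theta|-|y|-\langle u,\theta\rangle\}f(y|x)\,dy,\qquad |u|<1 .$$
A prior on $f$ gives inference on all of these curves at once.

Bhattacharya and Ghosal (2020) took this route with a DDP whose weights are free of $x$ and whose atoms are Gaussian processes with exponential covariance. They assumed that the truth is a compactly supported mixture of the same form. They proved consistency for the quantiles of a version of the conditional law that is smoothed in $x$, and left the rate of convergence open. Their model raises a more basic question. Over which non-parametric class, if any, does a prior that moves its atoms but not its weights learn at the best possible rate?

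We answer this question. The DDP describes a changing distribution by moving mass along curves, so we measure regularity in $x$ by the slope of such curves. For $k=1$, our condition holds whenever the quantile curves are uniformly Lipschitz. Add Hölder smoothness $s>1$ of $\log f$ in $y$, exponential tails and a regular design. Then the minimax rate for the conditional density is, up to logarithms,
$$\epsilon_n=n^{-s/(3s+k+1)},$$
and the ordinary posterior of the DDP mixture with a normal kernel attains it for every $s>1$.

Both halves of the usual argument of Ghosal, Ghosh and van der Vaart (2000) need a new idea. Keeping every atom close to a prescribed curve costs too much prior mass. We let the atoms diffuse and choose the weights so that the leading fluctuations cancel. A sieve that covers the atoms one at a time has too much entropy. We show that, with overwhelming prior probability, any large discrepancy between the mixture and the truth is sparse enough to be tested.

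Section 2 reviews earlier work, and Section 3 gives the prior and the assumptions. The results are stated in Section 4 and proved in Section 5.

## 2. Overview on Dependent Dirichlet Process Mixtures

The DDP is due to MacEachern (1999). Its common-weights version underlies the models of De Iorio et al. (2004) and Gelfand, Kottas and MacEachern (2005), and is popular because samplers for Dirichlet mixtures apply to it. See Quintana et al. (2022) and Wade, Inácio and Petrone (2023) for reviews.

Support and consistency were studied by Barrientos, Jara and Quintana (2012), Pati, Dunson and Tokdar (2013) and Iturriaga, Sing Long and Jara (2022). Zhang, Ren and Peng (2026) give a rate for replicated observations at one covariate value, where the model reduces to the Dirichlet mixture of Shen, Tokdar and Ghosal (2013). We know of no published minimax result for the common-weights DDP with Gaussian process atoms and a continuous covariate.

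Adaptive rates are known for other priors on conditional densities (Shen and Ghosal, 2016; Norets and Pati, 2017; Kim et al., 2026; Norets and Stenborg Petterson, 2026). These papers assume smoothness of $f(y|x)$ in $x$ at fixed $y$. If $x\mapsto f(\cdot|x)$ is Lipschitz in total variation, the minimax rate is $n^{-s/(3s+k)}$ (Li, Neykov and Balakrishnan, 2022). Under our assumption the rate is that of one more response dimension. Park, Moon and Kim (2026) also use transport regularity in $x$, with a Wasserstein loss.

## 3. Bayesian Density Regression with DDP

We observe independent pairs $(Y^n,X^n)=(Y_1,X_1),\dots,(Y_n,X_n)$. The covariate has a density $q$ on $[0,1]$ with $1/R\le q\le R$, and $Y$ has conditional density $f^\star$. Let $\phi_\sigma$ be the $\mathrm N_k(0,\sigma^2I_k)$ density and $\phi=\phi_1$. The prior $\Pi$ is the law of
$$f(y|x)=\sum_{l\ge1}W_l\,\phi_\sigma(y-\xi_l(x)),\tag{3.1}$$
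with the following independent ingredients.

- The weights are $W_l=V_l\prod_{j<l}(1-V_j)$, with $V_l$ i.i.d. $\mathrm{Be}(1,M)$. The precision $M$ is fixed or has a gamma prior.
- The atoms $\xi_l(x)=\alpha_l+\beta_l(x)$ are i.i.d. with law $G_0$. Here $\alpha_l\sim\mathrm N_k(c_0,\Sigma_0)$, and $\beta_l$ is an independent Gaussian process with mean $c_1x$ and covariance $\gamma e^{-\lambda|x-x'|}I_k$.
- The variance $\sigma^2$ is inverse gamma.

Bhattacharya and Ghosal (2020) use these weights and atoms, with the kernel $\sum_jp_j\phi_{\sigma_j}(\cdot-\eta_j)$ in place of $\phi_\sigma$. The $p_j$ form a second stick-breaking sequence of the same kind, the $\eta_j$ are normal and the $\sigma_j^2$ are inverse gamma. We call that prior $\Pi'$.

**Definition 1.** For $s>1$ and $R\ge1$, let $\mathcal F(s,R)$ be the class of positive conditional densities $f^\star$ with the following properties.

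- **(A1)** There is a random absolutely continuous curve $\zeta:[0,1]\to\mathbb R^k$ such that $\zeta(x)\sim f^\star(\cdot|x)$ for every $x$, and $|\zeta'(x)|\le R(1+|\zeta(x)|)^R$ almost everywhere.
- **(A2)** For all $x$ and $y$, the Hölder $C^s$ norm of $\log f^\star(\cdot|x)$ on the unit ball around $y$ is at most $R(1+|y|)^R$.
- **(A3)** $f^\star(y|x)\le Re^{-|y|/R}$.

Condition (A1) covers every model $Y=m(X,\varepsilon)$ with $\varepsilon$ independent of $X$ and $m$ uniformly Lipschitz in its first argument. For $k=1$, one may take $m$ to be the conditional quantile function. Conditions (A2) and (A3) are of the type used by Kruijer, Rousseau and van der Vaart (2010).

Fix $u_0<1$. Our losses are
$$d^2(f,f^\star)=\int_0^1\|f(\cdot|x)-f^\star(\cdot|x)\|_1^2\,dx,$$
$$d_Q^2(f,f^\star)=\int_0^1\min\Big\{1,\sup_{|u|\le u_0}|Q_{Y|x}(u)-Q^\star_{Y|x}(u)|^2\Big\}\,dx .$$

## 4. Posterior Contraction Rate

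Write
$$\ell=\log n,\qquad \sigma_n=n^{-1/(3s+k+1)},\qquad \epsilon_n=\sigma_n^s,\qquad D_n=n\epsilon_n^2=\sigma_n^{-(s+k+1)} .$$
Positive constants $c,C$ may change from line to line. They depend only on $s,R,k,u_0$ and the prior. All bounds are for large $n$, uniformly over $\mathcal F(s,R)$.

**Theorem 1.** *For every $s>1$ and $R\ge1$ there is a constant $C$ such that*
$$\sup_{f^\star\in\mathcal F(s,R)}\mathrm E_{f^\star}\Pi\{d(f,f^\star)+d_Q(f,f^\star)>\ell^C\epsilon_n\mid (Y^n,X^n)\}\to0 .$$

**Theorem 2.** *Let $s>1$ and let $R$ be large enough, depending on $s$ and $k$. Then*
$$\inf_{\hat f}\sup_{f^\star\in\mathcal F(s,R)}\mathrm P_{f^\star}\{d(\hat f,f^\star)\ge c\epsilon_n\}\ge c,$$
*where the infimum is over all estimators.*

**Theorem 3.** *The conclusion of Theorem 1 holds for $\Pi'$ if the likelihood is raised to a fixed power in $(0,1)$.*

The exponent has a simple explanation. Smoothness allows a ripple of width $\sigma$ and height $\sigma^s$. Moving mass by $\sigma^{s+1}$ creates such a ripple, so it can appear within a covariate interval of that length. There are therefore $\sigma^{-(s+k+1)}$ free ripples, and this number equals $n\sigma^{2s}$ at $\sigma=\sigma_n$.

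The upper bounds rest on three lemmas. The first combines Carathéodory's theorem with Maurey's sampling bound (Pisier, 1981). Its proof uses rounding in the spirit of Beck and Fiala (1981). Hayakawa, Oberhauser and Lyons (2022) prove related bounds for kernel quadrature with positive weights.

**Lemma 1.** *Let $\Phi_1,\dots,\Phi_n$ lie in a Hilbert space, let $V$ be a subspace of dimension $p$, and let $r_i>0$ satisfy $\mathrm{dist}(\Phi_i,V)\le r_i$. For every integer $1\le K\le n$, there is a probability vector $w$ with at most $K+2(p+1)$ non-zero entries such that*
$$\Big\|\sum_i(w_i-n^{-1})\Phi_i\Big\|^2\le\frac{2}{Kn}\sum_ir_i^2 .$$

The second lemma bounds the prior mass. Put $\mathrm{KL}(f^\star,f)=\iint f^\star\log(f^\star/f)\,dy\,q(x)\,dx$.

**Lemma 2.** *For $f^\star\in\mathcal F(s,R)$, we have $\Pi\{\mathrm{KL}(f^\star,f)\le\ell^C\epsilon_n^2\}\ge\exp(-\ell^CD_n)$. The same holds for $\Pi'$.*

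The third lemma replaces the entropy condition. It plays the part of the polished tail property of Szabó, van der Vaart and van Zanten (2015). The idea of discarding the rough part of a hierarchical prior through its small ball probabilities appears in Rousseau and Szabó (2017). Define
$$\rho(t)=\sqrt{1+t^2}-1,\qquad \mathcal H(U)=\int_0^1\!\!\int_{\mathbb R^k}\rho(U)\,dy\,dx,\qquad \mathcal Y_n=[-\ell^2,\ell^2]^k .$$

**Lemma 3.** *Fix $A_0,A>0$. Let $H$ be an integer in $[D_n,\ell^{A_0}D_n]$, and let $\sigma_n\ell^{-A}\le\tau\le\ell$. Let $g^\star\le C$ be a conditional density with $g^\star\ge c$ on $[0,1]\times[-1,1]^k$. There are an exponent $C_1=C_1(k)$ and families $\mathcal U_N$ of at most $e^{CN\ell}$ functions, determined by $(n,\tau,g^\star)$, with the following property.*

*Take any $\sigma\in[\tau,2\tau]$ and any $W_l\ge0$ with $\sum_{l\le H}W_l\le1$. Put*
$$g(y|x)=\sum_{l\le H}W_l\phi_\sigma(y-\xi_l(x)),\qquad U=g-g^\star .$$
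*Then both statements below hold with $G_0^H$-probability at least $1-e^{-H}$.*

*(a) There are $N\le\ell^{-3}n\mathcal H(U)+\ell^{C_1}H$ and $\tilde U\in\mathcal U_N$ such that*
$$\int_0^1\!\!\int_{\mathcal Y_n}\rho(U-\tilde U)\le C\ell^{-1/2}\mathcal H(U)+CN/n .$$

*(b) If $\tau=\sigma_n\ell^{-A}$ and $A$ exceeds a constant depending only on $k$ and $A_0$, then $n\mathcal H(U)>\ell^{C_1+3}H$.*

**Remark.** Theorem 2 concerns the density loss. We do not claim that $\epsilon_n$ is optimal for $d_Q$, and we have not optimized the logarithmic factors.

**Remark.** Lemma 3 uses a single kernel scale. This is why Theorem 3 is stated for tempered posteriors. The ordinary posterior under $\Pi'$ and multivariate covariates are not treated here.

## 5. Proofs

By rescaling $Y$, which changes only $R$ and the hyperparameters, we assume $2\gamma\lambda=1$. A quantity is called *tiny* if it is $O(n^{-m})$ for every $m$, uniformly in its arguments. Let $\mathbb B$ be the law of standard Brownian motion on $[0,1]$ with initial density $\phi$.

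**Lemma 4.** *For every $m$ and every Borel set $E$ of $m$-tuples of paths,*
$$G_0^m(E)\le e^{Cm}\,\mathbb B^m(E)^c,\qquad \mathbb B^m(E)\le e^{Cm}\,G_0^m(E)^c .$$

*Proof.* Given $\alpha_l$, the law of $\xi_l$ is equivalent to $\mathbb B$ by Girsanov's theorem. So $G_0$ and $\mathbb B$ are equivalent Gaussian measures. By the Feldman–Hájek theorem (Bogachev, 1998, Section 6.4), in suitable coordinates they are $\bigotimes_i\mathrm N(a_i,1+\lambda_i)$ and $\bigotimes_i\mathrm N(0,1)$, with $\lambda_i>-1$ and $\sum_i(a_i^2+\lambda_i^2)<\infty$. Hence both Radon–Nikodym derivatives have a finite moment of some order greater than one. Apply Hölder's inequality. ∎

### Proof of Lemma 1

Let $e_i$ be the component of $\Phi_i$ orthogonal to $V$. Minimize
$$\Psi(w)=\Big\|\sum_i(w_i-n^{-1})e_i\Big\|^2+2\sum_iw_i(K^{-1}-w_i)r_i^2$$
over all $w\in[0,1/K]^n$ with $\sum_iw_i=1$ and $\sum_i(w_i-n^{-1})(\Phi_i-e_i)=0$. The uniform vector is feasible, and its value is at most $2(Kn)^{-1}\sum_ir_i^2$. So a minimizer $w$ satisfies the required inequality.

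Let $F=\{i:0<w_i<1/K\}$. The directions $v\in\mathbb R^F$ that preserve the constraints form a space of dimension at least $|F|-p-1$. On this space, minimality gives $\|\sum_iv_ie_i\|^2\ge2\sum_iv_i^2r_i^2$. Thus the Gram matrix of $(e_i/r_i)_{i\in F}$ has at least $|F|-p-1$ eigenvalues that are at least 2. Its trace is at most $|F|$, so $|F|\le2(p+1)$. At most $K$ entries of $w$ equal $1/K$. ∎

### Proof of Lemma 2

In Steps 1–3, write $\sigma=\sigma_n$.

*Step 1: a curve of mixing densities.* Choose a smooth function $\kappa$, supported in the unit ball, such that $\kappa*\phi$ has integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. This prescribes only finitely many moments of $\kappa$. Put $\kappa_\sigma=\sigma^{-k}\kappa(\cdot/\sigma)$. Let $p_0$ be the density proportional to $\exp\{-\sqrt{1+|y|^2}/(2R)\}$, and define
$$\mu_x=(1-n^{-1})\,\kappa_\sigma*f^\star(\cdot|x)+n^{-1}p_0,\qquad \bar f(y|x)=\sigma^{-k}\int_{|z|\le\sigma}f^\star(y-z|x)\,dz .$$

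On $\mathcal Y_n$, condition (A2) gives $\kappa_\sigma*f^\star=(1+o(1))f^\star$ and $\bar f\le Cf^\star$. Outside $\mathcal Y_n$, condition (A3) gives $(1+|y|)^R\bar f=o(p_0/n)$. Hence $\mu_x$ is a bounded probability density, and everywhere
$$(1+|y|)^R\bar f+p_0/n\le\ell^C\mu_x .\tag{5.1}$$

Let $f^\circ(\cdot|x)=\phi_\sigma*\mu_x$. For $y\in\mathcal Y_n$, the $C^s$ norm of $f^\star(\cdot|x)$ on the ball of radius $\ell\sigma$ around $y$ is at most $\ell^Cf^\star(y|x)$. Taylor's formula and the moment conditions give $|f^\circ-f^\star|\le\ell^C\sigma^sf^\star+C/n$ on $\mathcal Y_n$. Both densities have tiny mass outside $\mathcal Y_n$. Writing $d_H^2(f,f')=\iint(\sqrt f-\sqrt{f'})^2\,dy\,dx$, we obtain
$$d_H(f^\circ,f^\star)\le\ell^C\epsilon_n .\tag{5.2}$$

*Step 2: a diffusion with these marginals.* We use the construction of Nelson (1966); see also Carlen (1984). With $\zeta$ as in (A1), put
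$$j_x(y)=(1-n^{-1})\,\mathrm E\{\kappa_\sigma(y-\zeta(x))\zeta'(x)\},\qquad b_x=(j_x+\tfrac12\nabla\mu_x)/\mu_x .$$
Since $\kappa_\sigma*f^\star(y|x)=\mathrm E\kappa_\sigma(y-\zeta(x))$, we have
$$\partial_x\mu=-\mathrm{div}\,j=\tfrac12\Delta\mu-\mathrm{div}(b\mu).$$
By (A1) and (A2), $|j|+|\nabla\mu|$ is at most a constant times the left side of (5.1). Hence $|b|\le\ell^C$.

Let $\nu$ be the law of the solution of $d\xi=b_x(\xi)\,dx+dB_x$ with $\xi(0)\sim\mu_0$. Its marginals solve the same forward equation as $\mu_x$. By Duhamel's formula, their total variation distance $\delta(x)$ from $\mu_x$ satisfies $\delta(x)\le\ell^C\int_0^x(x-t)^{-1/2}\delta(t)\,dt$. So $\delta=0$. Girsanov's formula also gives
$$\int_{|\xi(0)|\le\ell^2}(d\nu/d\mathbb B)^2\,d\mathbb B\le\exp(\ell^C).\tag{5.3}$$

*Step 3: cancelling the fluctuations.* Work in the $L_2$ space on $[0,1]\times\mathcal Y_n$ with weight $(f^\circ+1/n)^{-1}$. Put
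$$\Phi(\xi)(x,y)=\phi_\sigma(y-\xi(x)),\qquad \Lambda(\xi)=\int_0^1\!\!\int_{\mathcal Y_n}\frac{\Phi(\xi)}{f^\circ+1/n}.$$
Then $\mathrm E_\nu\Phi=f^\circ$, $\mathrm E_\nu\Lambda\le(2\ell^2)^k$ and $\|\Phi\|^2\le\sigma^{-k}\Lambda$.

Divide $[0,1]$ into equal intervals $[t,t+h]$ with $h\asymp\sigma^{s+1}$. Call a path *good* if $\sup|\xi|\le\ell^2/2$ and $|\xi(x)-\xi(t)|\le\ell\sqrt h$ on each of these intervals. The drift is at most $\ell^C$ and the marginals have exponential tails, so a path fails to be good with tiny $\nu$-probability.

Since $s>1$, we have $\ell^2\sqrt h/\sigma\to0$. Treating the cases $|y-\xi(x)|\le\ell\sigma$ and $|y-\xi(x)|>\ell\sigma$ separately, a good path satisfies
$$|\phi_\sigma(y-\xi(x))-\phi_\sigma(y-\xi(t))|\le C\ell^2\sqrt h\,\sigma^{-1}\phi_\sigma(y-\xi(x))+\text{tiny}.$$
Let $V$ consist of the functions that are constant in $x$ on each interval, and polynomial in $y$ of degree at most $\ell$ on each cube of a grid of side $\sigma/\ell$. Then $\dim V\le\ell^C\sigma^{-k}/h\le\ell^CD_n$. The bound $|\partial^i\phi_\sigma|\le\sigma^{-k-|i|}\sqrt{i!}$ shows that Taylor polynomials on these cubes approximate every translate of $\phi_\sigma$ with a tiny error. For a good path, therefore,
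$$\mathrm{dist}(\Phi(\xi),V)^2\le\ell^Ch\sigma^{-k-2}\Lambda(\xi)+1/n .$$

Draw $n$ independent paths from $\nu$. By Markov's inequality, with probability at least $1/2$ they are all good and
$$n^{-1}\sum_i\Lambda(\xi_i)\le\ell^C,\qquad \Big\|n^{-1}\sum_i\Phi(\xi_i)-f^\circ\Big\|^2\le\ell^C\sigma^{-k}/n\le\ell^C\epsilon_n^2 .$$
Apply Lemma 1 with $K=\lceil D_n\rceil$, noting that $h\sigma^{-k-2}/K\asymp\epsilon_n^2$. Some $m=K+2(\dim V+1)$ of the paths then have a convex combination $f_w=\sum_lw_l\Phi(\xi_l)$ with $\|f_w-f^\circ\|\le\ell^C\epsilon_n$.

Let $E$ be the set of $m$-tuples of good paths that admit such a combination. A union bound gives $\binom nm\nu^m(E)\ge1/2$. By (5.3) and the Cauchy–Schwarz inequality,
$$\mathbb B^m(E)\ge e^{-m\ell^C}\nu^m(E)^2\ge\exp(-\ell^CD_n).$$
For $a,a'\ge0$ we have $(\sqrt a-\sqrt{a'})^2\le2(a-a')^2/(a'+1/n)+1/n$. Also, $f_w$ has tiny mass outside $\mathcal Y_n$. With (5.2), this gives $d_H(f_w,f^\star)\le\ell^C\epsilon_n$ on $E$.

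*Step 4: the remaining parameters.* Require the first $m$ atoms to lie in $E$. For each point of a grid of mesh $\sigma_n$ in $\mathcal Y_n$, require one further atom to stay within $\sigma_n$ of that point. Each such event has $\mathbb B$-probability at least $\exp(-C\sigma_n^{-2})$, and $\sigma_n^{-k-2}\le D_n$. In all we have constrained $m_1\le\ell^CD_n\le n$ atoms. By Lemma 4, the constraints have prior probability at least $\exp(-\ell^CD_n)$.

Given these atoms, require $W_l-(1-1/n)w_l\in[0,n^{-3}]$ for $l\le m$, and $W_l\in[n^{-3},2n^{-3}]$ for $m<l\le m_1$. The unused weight then lies in $[1/(2n),1/n]$. Given $M$, the density of $(W_1,\dots,W_{m_1})$ is at least $M^{m_1}(1-\sum_{l\le m_1}W_l)^{M-1}$. Restricting $M$ to a compact subset of $(0,\infty)$ shows that these constraints have probability at least $e^{-Cm_1\ell}$.

Finally, require $\sigma/\sigma_n\in[1,1+1/n]$. Under $\Pi'$, require this of $\sigma_1$, together with $p_1\ge1-1/n$ and $|\eta_1|\le\sigma_n/n$. In both cases the probability is at least $\exp(-C\sigma_n^{-2})$.

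Now $\iint|f-f_w|\le C/n$, so $d_H(f,f^\star)\le\ell^C\epsilon_n$. The additional atoms ensure $f\ge cn^{-3}$ on $\mathcal Y_n$. Outside $\mathcal Y_n$ we have $\log_+(f^\star/f)\le C|y|^2/\sigma_n^2$, whose integral against $f^\star$ over that region is tiny. The inequality
$$a\log(a/a')-a+a'\le C(\sqrt a-\sqrt{a'})^2\{1+\log_+(a/a')\}$$
completes the proof. ∎

### Proof of Lemma 3

By Lemma 4, it is enough to take Brownian atoms and to bound the probability of failure by $\ell^Ce^{-H\ell}$. In this proof, exponents written as $C$ depend only on $k$. The function $\rho$ is even, convex and 1-Lipschitz. It satisfies
$$\rho(t)\asymp\min(t^2,|t|),\qquad \rho(t)\le t^2/2,\qquad \rho(t+t')\le2\rho(t)+2\rho(t').$$

Define
$$Z_x(y)=g(y|x)-\tfrac12\int_0^x\Delta g(y|t)\,dt .$$
By Itô's formula, $Z(y)$ is a sum of independent martingales, one for each atom. The quadratic variation of the $l$th grows at a rate at most $CW_l^2\tau^{-2k-2}$.

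Tile $\mathbb R^k$ by cubes of side $a=\tau/\ell^2$, called *cells*. Two cells, possibly equal, are *neighbours* if their centres are within $3\ell\tau$. Each cell has at most $C\ell^{3k}$ neighbours. Colour the cells with $C\ell^{3k}$ colours so that distinct cells of one colour are more than $20\ell\tau$ apart.

Let $h_0$ be the largest power of two not exceeding $a^2/\ell^2$. Let $L$ be a power of two, of the order of a power of $\ell$ to be chosen in Step 5.

A *box* of level $h\le h_0/L$ is a set $I\times\Omega$, where $I=[t,t+h)$ is dyadic and $\Omega$ is a cell meeting $\mathcal Y_n$. Its volume is $v=ha^k$. Call it *rough* if
$$\int_{I\times\Omega}\rho(Z_x-Z_t)>\ell^{-1/2}\int_{I\times\Omega}\rho(U)+\frac1n .\tag{5.4}$$
We always have $|Z_x-Z_t|\le C\tau^{-k}$, so no box with $h\le1/n$ is rough. Only $O(\ell)$ levels remain. Steps 1–4 concern one of them.

A *block* is a set $J\times\Omega$, where $J$ is dyadic of length $Lh$ and $\Omega$ is any cell. Its *own atoms* are those lying in $\Omega$ at the start of $J$. Its *nearby atoms* are those lying in a neighbour of $\Omega$ at that time.

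*Step 1: fast atoms.* For each atom and each $J$, record the position at the start of $J$. Record it again whenever the atom reaches distance $a$ from the last record, and call this an exit. An atom with an exit in $J$ is *fast* on $J$. Call $J\times\Omega$ *spoiled* if an atom that is fast on $J$ comes within $10\ell\tau$ of $\Omega$ during $J$.

The numbers of exits are independent over atoms and intervals. By the strong Markov property, each is at least $i$ with probability at most $p^i$, where $p\le Ce^{-c\ell^2}$. There are at most $n^2$ of these numbers, so the exponential of their sum has mean at most 2. Outside an event of probability $2e^{-H\ell}$, there are therefore at most $H\ell$ exits. A path with $i\ge1$ exits is covered by $2i$ balls of radius $a$. So at most $\ell^CH$ blocks are spoiled.

*Step 2: unspoiled blocks.* On an unspoiled block, the atoms that are not nearby stay at distance at least $\ell\sigma$ from $\Omega$. Their contributions to $g$, to $\Delta g$ and hence to increments of $Z$ are tiny. Each nearby atom moves by at most $a$, so its contribution to $g$ varies over the block by a factor $1+O(1/\ell)$.

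Let $g_0$ be the value of $g$ at one point of the block. Up to tiny errors, $g=(1+O(1/\ell))g_0$ and $|\Delta g|\le C\ell^2\tau^{-2}g_0$ on the block. Thus $|Z_x-Z_t|\le Cg_0/\ell+\text{tiny}$.

If $g_0\ge4(1+\sup g^\star)$, then $\rho(U)\ge g_0/2$ and the block contains no rough box. Otherwise $|Z_x-Z_t|\le1$. Consequently, when $nv\le1$, every rough box lies in a spoiled block. In Steps 3 and 4 we assume $nv>1$.

*Step 3: quiet blocks.* Let $S$ be the sum of $W_l^2$ over the own atoms of a block. Call the block *loud* if
$$Sh\tau^{-2k-2}\ge\ell^{-3k-3}/(nv).\tag{5.5}$$
Call $J\times\Omega$ *quiet* if $\Omega$ meets $\mathcal Y_n$ and $J\times\Omega'$ is not loud for any neighbour $\Omega'$ of $\Omega$. Both properties are determined at the start of $J$.

For a quiet block, let $Z'$ be the part of $Z$ due to the nearby atoms. Its quadratic variation over an interval of length $h$ is at most $\theta^2=C\ell^{-3}/(nv)$. Given the past, $\mathrm E\exp\{(Z'_x-Z'_t)^2/(4\theta^2)\}\le\sqrt2$ at each point of a box. Jensen's inequality then gives
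$$\mathrm P\Big\{\int_{I\times\Omega}(Z'_x-Z'_t)^2>1/n\ \text{ for some box in the block}\Big\}\le2Le^{-c\ell^3}.$$

For one $J$ and one colour, these events involve disjoint sets of atoms and are conditionally independent. Condition successively on the intervals $J$. The number of events of one colour that occur then has an exponential moment at most 2. Outside probability $\ell^Ce^{-H\ell}$, at most $\ell^CH$ of them occur in total. A quiet unspoiled block for which the event does not occur contains no rough box.

*Step 4: loud blocks.* For a loud block, put $\Omega^+=\Omega+(\tau,0,\dots,0)$. Let $F=\sum_lW_lF_l$, summed over its own atoms, where $F_l$ is the average of $\phi_\sigma(y-\xi_l(x))$ over $J\times\Omega^+$.

Let $B_l$ be the displacement of atom $l$ since the start of $J$. Its average $\bar B_l$ over $J$ has law $\mathrm N_k(0,|J|I_k/3)$. Given the past, Taylor's formula gives
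$$F_l=\text{constant}+\langle\gamma_l,\bar B_l\rangle+O\big(\tau^{-k-2}\sup\nolimits_J|B_l|^2\big),\qquad |\gamma_l|\asymp\tau^{-k-1}.$$
Since $|J|=o(\tau^2)$, the $L_2$ and $L_4$ norms of $F_l-\mathrm EF_l$ are of order $|J|^{1/2}\tau^{-k-1}$. By independence, those of $F-\mathrm EF$ are of order $\vartheta=(S|J|)^{1/2}\tau^{-k-1}$. The Paley–Zygmund inequality, applied to $(F-z)^2$, gives
$$\mathrm P(|F-z|\ge c\vartheta)\ge c\quad\text{for every }z\in\mathbb R.\tag{5.6}$$

Fix a colour and an interval $J$. Condition on the past, and on the paths during $J$ of all atoms that are not own atoms of a loud block of this colour. For each such block, let $z$ be the average over $J\times\Omega^+$ of $g^\star$ minus the contribution of the conditioned atoms. Call the event in (5.6) a *success*.

Successes are conditionally independent. Conditioning successively on the intervals $J$ gives, for this colour,
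$$\mathrm E\exp(c\,\#\text{loud}-\#\text{successes})\le1 .$$
So $c\,\#\text{loud}\le\#\text{successes}+H\ell$ outside probability $e^{-H\ell}$.

For an unspoiled block, the average of $U$ over $J\times\Omega^+$ is $F-z$ up to a tiny error. By (5.5), $\vartheta^2\ge L\ell^{-3k-3}/(nv)$. If the block is also a success, Jensen's inequality and $nv>1$ give
$$\int_{J\times\Omega^+}\rho(U)\ge cLv\min(\vartheta^2,\vartheta)\ge\ell^{-C}L^{3/2}/n .$$
The sets $J\times\Omega^+$ are disjoint. Summing over colours and using Step 1, we get
$$\#\text{loud}\le\ell^C\{L^{-3/2}n\mathcal H(U)+H\}.\tag{5.7}$$

*Step 5: proof of (a).* A block contains at most $L$ boxes. By Steps 1–4, the number of rough boxes over all levels is at most $\ell^C\{L^{-1/2}n\mathcal H(U)+LH\}$, with an exponent that does not depend on $L$. Choose $L$ so that $\ell^CL^{-1/2}\le\ell^{-3}$.

Start from the boxes of level $h_0/L$. There are at most $\ell^C\tau^{-k-2}$ of them, which is at most $H$ because $s>1$. Bisect rough boxes in $x$ until none is rough. This gives a partition into $N\le\ell^{-3}n\mathcal H(U)+\ell^{C_1}H$ boxes.

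Let $\chi$ be a Schwartz function whose Fourier transform equals one on the unit ball. Put $T=\ell/\tau$ and $\chi_T=T^k\chi(T\cdot)$. The Fourier transform of $g(\cdot|x)$ is bounded by $e^{-\tau^2|\omega|^2/2}$. So the identity
$$g=\chi_T*g^\star+\chi_T*U\tag{5.8}$$
and its Laplacian hold up to tiny errors. Choose a probability density $\bar\chi$ such that $C\bar\chi$ dominates both $|\Delta\chi|$ and $\sup_{|z|\le1}|\nabla\chi(\cdot+z)|$, and scale it in the same way.

On a box $I\times\Omega$ of the partition, let $[\,\cdot\,]$ denote the average over $x\in I$. With $\Gamma_x=\frac12\int_t^x\Delta g$, we have
$$g=[g]+(\Gamma-[\Gamma])+(Z-[Z]).$$
Insert (5.8) in the first two terms.

- The terms involving $g^\star$ depend only on $(n,\tau,g^\star)$ and the box.
- The contribution of $U$ to $\Gamma-[\Gamma]$ is at most $ChT^2[\bar\chi_T*|U|]$ in absolute value.
- The function $[\chi_T*U]$ differs from its value at the centre of $\Omega$ by at most $CaT[\bar\chi_T*|U|]$. That value lies in $[-n,n]$, and we round it to a multiple of $1/n$.

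On this box, define $\tilde U$ as the sum of the terms involving $g^\star$ and the rounded value, minus $g^\star$. Since $hT^2\le aT=1/\ell$,
$$|U-\tilde U|\le|Z-[Z]|+C\ell^{-1}[\bar\chi_T*|U|]+2/n .$$

Apply $\rho$ and integrate. By Jensen's inequality, the first term contributes on each box at most a constant times the left side of (5.4). By Jensen's inequality again, the second contributes at most $C\ell^{-1}\mathcal H(U)$ over all boxes. The third contributes $o(1/n)$. No box is rough, so the bound in (a) follows.

A box and its rounded value can be chosen in at most $n^C$ ways. Hence there are at most $e^{CN\ell}$ possible functions $\tilde U$ with $N$ boxes. These form $\mathcal U_N$.

*Step 6: proof of (b).* Let $\tau=\sigma_n\ell^{-A}$, and suppose that $n\mathcal H(U)\le\ell^{C_1+3}H$. Then $\mathcal H(U)=o(1)$.

Take a dyadic $h\asymp\ell^{2k}\tau\sqrt{H/n}$. Up to powers of $\ell$, we have $h=\sigma_n^{s+1}$ and $nv=\sigma_n^{-2s}$. Hence $1/n<h\le h_0/L$ and $nv>1$. By Step 1 and (5.7), at most $\ell^CH$ blocks of this level are spoiled or loud.

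The number of blocks with $\Omega\subset[-1,1]^k$ is
$$P\asymp a^{-k}/(Lh)\ge\ell^{A(k+1)-3A_0/2-C}H .$$
For large $A$, only $o(P)$ of them are spoiled. Since $g^\star\ge c$ on these blocks and $\mathcal H(U)=o(1)$, all but $o(P)$ of them contain a point where $g\ge c/2$. By Step 2, the nearby atoms of such an unspoiled block have total weight at least $c\tau^k$.

For each $J$, an atom is nearby for at most $C\ell^{3k}$ blocks. So at least half of the $P$ blocks have at most $C\ell^{3k}Ha^k=C\ell^kH\tau^k$ nearby atoms. By the Cauchy–Schwarz inequality, at least $P/3$ blocks have a neighbouring block with $S\ge c\tau^k/(\ell^{4k}H)$. For that neighbour,
$$nv\,Sh\tau^{-2k-2}\ge c\ell^{-6k}nh^2/(H\tau^2)\ge c\ell^{-2k},$$
so it is loud. Thus $\#\text{loud}\ge cP\ell^{-3k}$. For large $A$, this contradicts the bound $\ell^CH$. ∎

### Proof of Theorem 1

*Step 1: the denominator.* Restrict the prior to the set in Lemma 2 and apply Jensen's inequality. The positive part of $\sum_i\log(f^\star/f)(Y_i|X_i)$ has mean at most $n\mathrm{KL}(f^\star,f)+1$. By Markov's inequality, there is $D=\ell^CD_n$ such that
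$$\int\prod_{i\le n}\frac{f}{f^\star}(Y_i|X_i)\,d\Pi\ge e^{-D}\tag{5.9}$$
with probability tending to one.

Call a set of parameters *negligible* if its expected posterior mass tends to zero. By (5.9) and Fubini's theorem, a set is negligible if its prior mass is at most $e^{-2D}$. It is also negligible if some test has vanishing type I error and type II error at most $e^{-2D}$ on the set.

*Step 2: reductions.* Put $H=\lceil\ell^3D\rceil$. Given $M$, the event $\sum_{l>H}W_l>1/n$ has the same probability as $\{\mathrm{Poisson}(M\ell)\ge H\}$. Chernoff's bound with parameter $\ell^{-2}$ bounds its prior mass by $e^{-H/\ell^2}\mathrm Ee^{2M/\ell}\le e^{-2D}$. We discard this event.

If $\sigma>\ell$, then $f\le\ell^{-k}$, whereas $f^\star$ gives mass at least $1/2$ to a fixed ball. The proportion of responses in that ball gives a test with errors at most $e^{-cn}$. We discard this event too.

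Fix $A$ as in Lemma 3(b), and put $\sigma_*=\sigma_n\ell^{-A}$. There are two cases.

- If $\sigma\ge\sigma_*$, choose $\tau=2^i\sigma_*$ with $\tau\le\sigma<2\tau$, and let $g^\star=f^\star$.
- If $\sigma<\sigma_*$, let $\tau=\sigma_*$ and $g^\star=\phi_\tau*f^\star$. The tests for this case first add independent $\mathrm N_k(0,\tau^2I_k)$ noise to the responses. The kernel scale then becomes $(\sigma^2+\tau^2)^{1/2}\in[\tau,2\tau]$.

There are $O(\ell)$ pairs $(\tau,g^\star)$. In each case, the model density of the data used by the test is a function $g$ as in Lemma 3, plus a remainder of mass at most $1/n$. The conclusions of Lemma 3 hold outside a set of prior mass $e^{-H}$, which we discard.

The test that rejects when some response falls outside $\mathcal Y_n$ has a tiny type I error. Its type II error is at most $e^{-2D}$ if $\int_0^1\int_{\mathcal Y_n^c}g>2RD/n$. We may therefore assume that
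$$\int_0^1\!\!\int_{\mathcal Y_n^c}\rho(U)\le3RD/n .\tag{5.10}$$

*Step 3: the main tests.* Suppose that $r\le\mathcal H(U)<2r$, where $r=2^j\ell^{C_1+3}H/n$ and $j\ge0$. Since $\mathcal H(U)\le2$, there are $O(\ell)$ such values of $r$. Lemma 3(a) provides $N\le4\ell^{-3}nr$ and $\tilde U\in\mathcal U_N$ with $\int_0^1\int_{\mathcal Y_n}\rho(U-\tilde U)=o(r)$.

Put $\psi=\rho'(\tilde U)\mathbb 1_{\mathcal Y_n}$, so that $|\psi|\le1$. We use the elementary inequalities
$$t\rho'(t)\ge\rho(t),\qquad \rho'(t)^2\le C\rho(t),\qquad |\rho'(t)t'|\le\tfrac12\rho(t)+C\rho(t').$$
On $\mathcal Y_n$ they give
$$\psi U\ge\tfrac14\rho(U)-C\rho(U-\tilde U),\qquad \psi^2(g+g^\star)\le C\rho(U)+C\rho(U-\tilde U).$$
Together with (5.10), this yields
$$\iint\psi U\ge r/5,\qquad \iint\psi^2(g+g^\star)\le Cr .$$

For every $\psi$ that arises in this way, reject if
$$\frac1n\sum_{i\le n}\frac{\psi(X_i,Y_i)}{q(X_i)}-\iint\psi g^\star>\frac r{10}.$$
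By Bernstein's inequality, both errors are at most $e^{-cnr}$. For given $(\tau,g^\star,r)$ there are at most $\exp(C\ell^{-2}nr)$ such functions. So the maximum of all these tests has vanishing type I error and type II error at most $e^{-2D}$.

Outside a negligible set, we therefore have $n\mathcal H(U)<\ell^{C_1+3}H$. By Lemma 3(b), this excludes the case $\sigma<\sigma_*$. Hence $g^\star=f^\star$ and $g\le f$. The negative part $U_-$ is bounded by $R$, so $U_-^2\le C\rho(U)$, and
$$\|f(\cdot|x)-f^\star(\cdot|x)\|_1\le2\int U_-\,dy\le C\ell^k\Big(\int\rho(U)\,dy\Big)^{1/2}+\text{tiny}.$$
Squaring and integrating over $x$ gives $d(f,f^\star)\le\ell^C\epsilon_n$.

*Step 4: quantiles.* We show that $d_Q\le Cd$. Fix $x$, and let $\delta=\|f(\cdot|x)-f^\star(\cdot|x)\|_1$. The convex function minimized by $Q_{Y|x}(u)$ has gradient $\Psi(\theta)-u$, where
$$\Psi(\theta)=\int\frac{\theta-y}{|\theta-y|}f(y|x)\,dy .$$
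Define $\Psi^\star$ in the same way. Then $|\Psi-\Psi^\star|\le\delta$.

By (A3), the points $\theta^\star=Q^\star_{Y|x}(u)$ with $|u|\le u_0$ lie in a fixed ball. By (A2), $f^\star$ is bounded below on compact sets. The derivative of $\Psi^\star$ is $2f^\star(\theta|x)$ when $k=1$. When $k\ge2$, it is the integral against $f^\star$ of $|\theta-y|^{-1}$ times the projection orthogonal to $\theta-y$. In both cases it is at least $cI_k$ on a given compact set.

For $|\theta-\theta^\star|=t\le1$, it follows that $\langle\Psi(\theta)-u,\theta-\theta^\star\rangle\ge ct^2-\delta t$. By convexity, $|Q_{Y|x}(u)-\theta^\star|\le\delta/c$ whenever $\delta<c$. The truncation in $d_Q$ covers the case $\delta\ge c$. ∎

### Proof of Theorem 2

Let $\sigma\asymp\sigma_n$ and $h\asymp\sigma_n^{s+1}$ be reciprocals of integers. Tile $[0,1]\times[0,1]^k$ by sets of the form $(x_i,y_j)+[0,h]\times[0,\sigma]^k$. Take non-zero smooth functions $\eta$ and $\psi$ with compact supports in $(0,1)$ and $(0,1)^k$. For $\omega_{ij}\in\{0,1\}$ and a small constant $a>0$, put
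$$f_\omega(y|x)=\phi(y)+a\sigma^s\sum_{i,j}\omega_{ij}\,\eta\Big(\frac{x-x_i}h\Big)(\partial_1\psi)\Big(\frac{y-y_j}\sigma\Big).$$
The perturbation integrates to zero in $y$ and has $C^s$ norm $O(a)$ in $y$. So $f_\omega$ is a conditional density satisfying (A2) and (A3) for large $R$.

We also have $\partial_xf_\omega+\mathrm{div}(vf_\omega)=0$, where $v=(v_1,0,\dots,0)$ and
$$v_1=-\frac{a\sigma^{s+1}}{hf_\omega}\sum_{i,j}\omega_{ij}\,\eta'\Big(\frac{x-x_i}h\Big)\psi\Big(\frac{y-y_j}\sigma\Big).$$
This field is smooth and is $O(a)$ uniformly. Its flow, started from $f_\omega(\cdot|0)$, is a random curve as required in (A1).

Changing one $\omega_{ij}$ moves the law of $(Y,X)$ by at most $Ca^2\sigma^{2s+k}h\le Ca^2/n$ in squared Hellinger distance. For small $a$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator of $\omega$ has, for some $\omega$, an expected proportion of wrong coordinates at least $c$. This proportion is at most one, so it exceeds $c/2$ with probability at least $c/2$.

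Finally, $\iint|f_\omega-f_{\omega'}|$ is a constant multiple of $\sigma^s$ times the proportion of coordinates in which $\omega$ and $\omega'$ differ. Apply the preceding bound to the index of the $f_\omega$ nearest to $\hat f$ in $L_1$, and use $d(\hat f,f_\omega)\ge\iint|\hat f-f_\omega|$. ∎

### Proof of Theorem 3

We use the standard argument for tempered posteriors (Bhattacharya, Pati and Yang, 2019). Let $t\in(0,1)$ be the power. By Lemma 2, the proof of (5.9) applies to $\Pi'$ with $(f/f^\star)^t$ in place of $f/f^\star$. For the numerator,
$$\mathrm E_{f^\star}\prod_{i\le n}(f/f^\star)^t(Y_i|X_i)\le\exp\{-c_t\,n\,d_H^2(f,f^\star)\}$$
for some $c_t>0$. Hence the set $\{d_H^2(f,f^\star)>2D/(c_tn)\}$ has vanishing expected tempered posterior mass. The result follows from $d\le2d_H$ and $d_Q\le Cd$. ∎

## References

Barrientos, A. F., Jara, A. and Quintana, F. A. (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Analysis* 7.

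Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics* 47.

Bhattacharya, I. and Ghosal, S. (2020). Bayesian multivariate quantile regression using dependent Dirichlet process prior. arXiv:2007.00797.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Carlen, E. A. (1984). Conservative diffusions. *Communications in Mathematical Physics* 94.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *Journal of the American Statistical Association* 91.

De Iorio, M., Müller, P., Rosner, G. L. and MacEachern, S. N. (2004). An ANOVA model for dependent random measures. *Journal of the American Statistical Association* 99.

Gelfand, A. E., Kottas, A. and MacEachern, S. N. (2005). Bayesian nonparametric spatial modeling with Dirichlet process mixing. *Journal of the American Statistical Association* 100.

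Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28.

Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. *Advances in Neural Information Processing Systems* 35.

Iturriaga, A., Sing Long, C. A. and Jara, A. (2022). On dependent Dirichlet processes for general Polish spaces. arXiv:2205.05635.

Kim, J., Ghosh, I., Pati, D. and Bandyopadhyay, D. (2026). Finite-rank logistic Gaussian processes with exact likelihood for conditional density estimation. arXiv:2610.09452.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Kruijer, W., Rousseau, J. and van der Vaart, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics* 4.

Li, M., Neykov, M. and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics* 16.

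MacEachern, S. N. (1999). Dependent nonparametric processes. *ASA Proceedings of the Section on Bayesian Statistical Science*.

Nelson, E. (1966). Derivation of the Schrödinger equation from Newtonian mechanics. *Physical Review* 150.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* 33.

Norets, A. and Stenborg Petterson, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Park, S., Moon, K.-S. and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.

Pati, D., Dunson, D. B. and Tokdar, S. T. (2013). Posterior consistency in conditional distribution estimation. *Journal of Multivariate Analysis* 116.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

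Quintana, F. A., Müller, P., Jara, A. and MacEachern, S. N. (2022). The dependent Dirichlet process and related models. *Statistical Science* 37.

Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Annals of Statistics* 45.

Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. *Bernoulli* 22.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Annals of Statistics* 43.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wade, S., Inácio, V. and Petrone, S. (2023). Bayesian dependent mixture models: A predictive comparison and survey. arXiv:2307.16298.

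Zhang, Z., Ren, T. and Peng, Y. (2026). Nonparametric Bayesian optimization for general rewards. arXiv:2602.07411.
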